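\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{myproof}{\par\noindent{\bf Proof} }{\hfill$\Box$\vskip 5mm}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\begin{frontmatter}

\title{Finite Confluences and the Price of Closure\\ in Sequence and Graph Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subsequences and connected subgraphs have no support closure operator. One can be
obtained by encoding the patterns in a lattice, or more generally in a confluence,
at the cost of additional closed patterns. We determine this cost in the worst case,
over all encodings that are fixed before the dataset is seen and preserve the support
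set of every pattern. For each such encoding of words over a polynomial alphabet, of
unlabelled forests, or of pairs of itemsets, there is a dataset of $m$ objects of
polynomial size that has at most $m^2$ support-closed patterns, while the confluence
has at least $2^m-1$ closed patterns. The usual lattice of sets of patterns never has
more, so the bound is exact. For words of length $n$ over $n^2$ letters we also obtain
a gap between $n^{O(1)}$ and $2^{n-o(n)}$, which matches the listing of all
subsequences up to the $o(n)$ term. For edge-labelled graphs whose components range
over a given class, some confluence has polynomial overhead if and only if the members
of the class have polynomially many connected subgraphs. No complexity assumption is
used.
\end{abstract}

\end{frontmatter}
\newpage
\tableofcontents
\newpage

\section{Introduction}

A pattern is \emph{support-closed} in a dataset when every strictly more specific
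pattern occurs in fewer objects. When patterns and object descriptions belong to one
lattice, the support-closed patterns are the fixed points of a closure operator. Formal
concept analysis (FCA) \cite{GW} and closed itemset mining rest on this fact. M.~Boley
and co-authors \cite{Boley} and H.~Soldano \cite{Sol14,Sol21} showed that less is
needed. In the formulation of \cite{Sol21}, it is enough that the patterns form a
\emph{subconfluence} of a host lattice: two patterns with a common generalization must
have their join in the language. The connected subgraphs of one fixed graph are the
standard example. Under suitable assumptions on the access to the language, the closed
patterns can then be listed with polynomial delay \cite{Boley,HN}.

Words ordered by the subsequence relation do not form a confluence, and neither do
graphs ordered by subgraph isomorphism. The usual remedy is to change the language.
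Taking \emph{sets} of graphs or of sequences as the new patterns gives a lattice
\cite{GK,KS,Cod}; such completions are studied in general in \cite{BKK}. A dataset of
$m$ objects may then have up to $2^m-1$ closed patterns with nonempty support, even
when few of the original patterns are support-closed. The discussion in \cite{Sol21}
observes that general graph mining lies outside the scope of subconfluences, and that
the detour through sets of subgraphs may cost many closed patterns.

This leaves a question open. The subgraph order is not a confluence, but it can be
encoded in many confluences, since one may choose the host lattice, the descriptions of
the objects and the element that stands for each pattern. The choice matters. We give
in Section~\ref{versus} a family of words on which every lattice has $2^m-1$ closed
patterns and a suitable confluence has at most $m^2+1$. Could a well chosen confluence
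bring sequence or graph mining within reach of closure operators at a polynomial cost?

We show that it cannot. We consider every encoding that is chosen before the dataset
and assigns to each pattern an element of a confluence occurring in the same objects.
The encoding need not preserve the order and need not be efficiently computable. Its
host lattice may be of any finite size, and it may split an object into any number of
descriptions. Two such encodings always exist: the lattice of sets of patterns, and the
antichain of all patterns, in which the closure operator is the identity. Our results
say that, in the worst case, the first is exactly optimal as a function of the number
of objects, and the second is nearly optimal as a function of their size.

\begin{itemize}
\item For words over a polynomial alphabet, for unlabelled forests, and for objects made
of two itemsets, every encoding has at least $2^m-1$ closed patterns on some dataset of
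$m$ objects of polynomial size with at most $m^2$ support-closed patterns. The
corresponding bound is exact at every frequency threshold (Theorem~\ref{thObjects}).
\item For words of length at most $n$ over $n^2$ letters, every encoding has
$2^{n-o(n)}$ closed patterns on some dataset with polynomially many words and
polynomially many support-closed subsequences (Theorem~\ref{thWords}).
\item For edge-labelled graphs whose components range over a class $\mathcal H$,
encodings with polynomial overhead exist exactly when the graphs of $\mathcal H$ have
polynomially many connected subgraphs (Theorem~\ref{thShape} and
Corollary~\ref{dichotomy}).
\end{itemize}

The closest earlier results are the characterizations in \cite{Boley,Sol21}. They tell
whether a \emph{given} language has support closure operators, and do not address a
change of language. Other negative results are computational. Listing maximal frequent
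subgraphs \cite{KK} or maximal common subsequences \cite{Buz} is intractable unless
$\mathrm P=\mathrm{NP}$, and the complexity of closed tree mining is examined in
\cite{KKO}. These results are conditional and put no constraint on encodings that are
expensive to compute. On the positive side, S.~Neumann and P.~Miettinen \cite{NM} reduce
the mining of graphs and sequences without repeated labels to constrained itemset
mining. Their reductions preserve the maximal frequent patterns, but are not required to
provide a closure operator. We know of no earlier lower bound that applies to all
confluences.

Two ingredients of our proofs are classical for lattices. The first is the leave-one-out
count of the elements that change a closure, used for intersection-closed classes in
\cite{HSW} and in the sampling lemma of \cite{GaW}. The second is that a concept lattice
can only be large if it has a large Boolean suborder \cite{AC}. In a confluence both
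apply only above one fixed pattern, and an encoding can escape them by making patterns
incomparable. Our contribution is a family of datasets in which the encoding must escape
at many independent positions. The costs of these escapes multiply, whereas the numbers
of support-closed patterns only add up.

Section~\ref{encodings} defines encodings. Section~\ref{schemes} contains the general
argument. Section~\ref{objects} applies it to obtain the bound in the number of objects,
and Section~\ref{size} the bounds in their size. Section~\ref{discussion} discusses the
scope of the results. Two verifications are deferred to Appendix~\ref{Proofs}.

\section{Encoding a mining problem in a confluence}\label{encodings}

\subsection{Mining problems}

All ordered sets are finite. We write $[\ell]=\{1,\dots,\ell\}$, and $\Z_q$ denotes the
integers modulo $q$. Logarithms are in base $2$.

\begin{defi}
A mining problem consists of an ordered set $\Pi$ of patterns, a finite set $U$ of
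objects, and an occurrence relation such that $x$ occurs in $o$ whenever $x\le y$ and
$y$ occurs in $o$. A dataset is a nonempty subset $O$ of $U$. The support set of a
pattern is the set of objects of $O$ in which it occurs. A pattern is support-closed if
its support set is nonempty and every strictly greater pattern has a smaller support
set. The number of support-closed patterns is denoted by $N(O)$.
\end{defi}

A support-closed pattern is maximal among the patterns common to the objects of its
support set. We use this to bound $N(O)$.

\begin{example}\label{problems}
We consider four families of problems. Graphs are taken up to isomorphism and subgraphs
need not be induced.
\begin{itemize}
\item $\mathrm{Words}_n$. Patterns and objects are the words of length at most $n$ over
$n^2$ letters. Order and occurrence are the subsequence relation.
\item $\mathrm{Pairs}_n$. Patterns are the subsets of a set of $n^2$ items, ordered by
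inclusion. An object is an unordered pair of itemsets, and a pattern occurs in it when
it is included in one of the two.
\item $\mathrm{Forests}_n$. Patterns are the unlabelled trees and objects the unlabelled
forests with at most $n^3$ vertices. Order and occurrence are subgraph isomorphism.
\item $\mathrm{Graphs}_n(\mathcal H)$, where $\mathcal H$ is a class of connected graphs
with at least one edge. Edges carry labels from a set of size $n$. Patterns are the
connected labelled graphs with between $1$ and $n$ edges. Objects are the labelled graphs
with at most $n$ edges whose components, without their labels, belong to $\mathcal H$.
Order and occurrence are label-preserving subgraph isomorphism.
\end{itemize}
\end{example}

\subsection{Encodings and their closure operators}

For a subset $F$ of a lattice $L$ and $t\in F$, let $F^t=\{u\in F\mid u\ge t\}$. We use
the following form of the definition given in \cite{Sol21}: $F$ is a
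\emph{subconfluence} of $L$ if $u\vee v\in F$ for all $t\in F$ and $u,v\in F^t$.

\begin{defi}\label{defEnc}
An encoding of a mining problem consists of a lattice $L$, a subconfluence $F$ of $L$, a
map $\varphi:\Pi\to F$, and a set of descriptions $d(o)\subseteq L$ for each $o\in U$.
An element $t\in F$ is said to occur in $o$ if $t\le e$ for some $e\in d(o)$. We require
that, for all $x\in\Pi$ and $o\in U$,
\[
x \text{ occurs in } o \iff \varphi(x) \text{ occurs in } o .
\]
\end{defi}

The existence of $\varphi$ only says that $F$ can express the support sets of the
problem. Indeed, if on every dataset each support set of a pattern is the support set of
an element of $F$, then the dataset $U$ provides a map $\varphi$. The setting of
\cite{Sol21} has one description per object. We allow several, so that an object may be
split into instances, in the spirit of the instance-based closure of \cite{TC}. This can
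only make lower bounds harder to prove.

For $A\subseteq U$ and $t\in F$, let
\[
d_t(A)=\{e \mid e\in d(o)\text{ for some }o\in A,\ e\ge t\}.
\]
The elements of $F^t$ lying below every member of $d_t(A)$ include $t$ and are closed
under join. Hence there is a greatest one, which we denote by $f_A(t)$. The map $f_A$ is
the support closure operator of \cite{Sol21} for the descriptions of the objects of $A$.

\begin{defi}
For a dataset $O$ and $\theta\ge1$, let $K_\theta(O)$ be the number of elements $t\in F$
that satisfy $f_O(t)=t$ and occur in at least $\theta$ objects of $O$. We write
$K(O)=K_1(O)$.
\end{defi}

From now on, \emph{closed} refers to the confluence and \emph{support-closed} to the
original problem. Our purpose is to compare $K(O)$ with $N(O)$.

\begin{lemme}\label{basic}
Let $B\subseteq A\subseteq U$, $o\in U$ and $t\in F$. Then:
\begin{enumerate}
\item $t\le f_A(t)\le f_B(t)$;
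\item $f_A(f_B(t))=f_B(t)$;
\item if $o\in A$ and $t$ occurs in $o$, then $f_A(t)$ occurs in $o$;
\item if $f_A(t)\le f_{\{o\}}(t)$, then $f_{A\cup\{o\}}(t)=f_A(t)$.
\end{enumerate}
\end{lemme}
\begin{myproof}
Items 1 and 3 follow from the definition. For item 2, let $u=f_B(t)$. We have
$d_t(B)\subseteq d_u(A)$, so $f_A(u)$ is an element of $F^t$ below every member of
$d_t(B)$. Thus $f_A(u)\le u$, and item 1 gives equality. In item 4, $f_A(t)$ lies below
every member of $d_t(A)\cup d_t(\{o\})$. Thus $f_A(t)\le f_{A\cup\{o\}}(t)$, and item 1
again gives equality.
\end{myproof}

\subsection{Lattices, antichains and other confluences}\label{versus}

\begin{prop}\label{trivial}
Every mining problem has the following two encodings, each with one description per
object.
\begin{enumerate}
\item The set encoding, in which $K_\theta(O)\le\sum_{j=\theta}^m\binom mj$ for every
dataset of $m$ objects. In particular $K(O)\le2^m-1$.
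\item The antichain encoding, in which $K(O)$ is the number of patterns occurring in at
least one object of $O$.
\end{enumerate}
\end{prop}
\begin{myproof}
Let $L=2^\Pi$ and $\varphi(x)=\{x\}$, and describe each object by the set of patterns
occurring in it. With $F=L$, a closed element is the intersection of the descriptions
containing it, so it is determined by its support set. With $F=\{\{x\}\mid x\in\Pi\}$,
every element is closed.
\end{myproof}

The set encoding has the same closed elements as the completions of \cite{GK,KS,BKK}, in
which a set of patterns is represented by its maximal members. The next example shows
that a lower bound for lattices says little about confluences.

\begin{example}\label{rotations}
Let $q\ge3$. Take as patterns the words of length at most $q$ over $\Z_q$, and as
objects only the $q$ words
\[
\rho(a)=(a+1)(a+2)\cdots(a-1),\qquad a\in\Z_q .
\]
The letter $b$ occurs in every object except $\rho(b)$. Suppose that $F$ has a minimum
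$\bot$ and that each object has one description. Then $\varphi(b)\le f_B(\bot)$ if and
only if $\rho(b)\notin B$. The elements $f_B(\bot)$ are therefore distinct, and
$K(O)\ge2^m-1$ for every dataset of $m$ objects.

Now let $F$ be the family of nonempty connected vertex sets of the graph formed by the
cycle $\Z_q$ and an isolated vertex $*$. Describe $\rho(a)$ by all the vertices except
$a$. Map the empty word to $\{*\}$, a word that occurs in no object to the whole cycle,
and any other word to the arc going from its first letter to its last. A word of the
last kind occurs in $\rho(a)$ exactly when its arc avoids $a$, so this is an encoding.
A closed element with nonempty support is either $\{*\}$ or an arc
$\{a+1,\dots,a'-1\}$ with $\rho(a),\rho(a')\in O$. Hence $K(O)\le m^2+1$.
\end{example}

The gain comes from separating the empty word from the letters. This costs almost
nothing when it is done once. We now force an encoding to do it at many positions.

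\section{Independent sets and schemes}\label{schemes}

In this section a mining problem and an encoding of it are fixed.

\subsection{Independent sets of objects}

\begin{defi}
A set $A\subseteq U$ is independent if some $t\in F$ occurs in all objects of $A$ and
the elements $f_B(t)$, $B\subseteq A$, are pairwise distinct. An object $o\in A$ is
essential for $(A,t)$ if $f_{A\setminus\{o\}}(t)\ne f_A(t)$.
\end{defi}

A subset of an independent set is independent.

\begin{lemme}\label{indep}
\begin{enumerate}
\item If a dataset $O$ includes an independent set of $m$ objects, then
$K_\theta(O)\ge\sum_{j=\theta}^m\binom mj$ for all $\theta\ge1$.
\item If $t$ occurs in all objects of $A$, then the objects essential for $(A,t)$ form an
independent set.
\item If $t$ occurs in all objects of $A$, then $f_A(t)=f_B(t)$ for some independent
$B\subseteq A$.
\end{enumerate}
\end{lemme}
\begin{myproof}
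\begin{enumerate}
\item By Lemma~\ref{basic}, each of the distinct elements $f_B(t)$ is fixed by $f_O$ and
occurs in all objects of $B$.
\item Let $B$ and $B'$ be sets of essential objects with $o\in B\setminus B'$. If
$f_B(t)=f_{B'}(t)$, then
\[
f_{A\setminus\{o\}}(t)\le f_{B'}(t)=f_B(t)\le f_{\{o\}}(t).
\]
By Lemma~\ref{basic}.4 the object $o$ is not essential, a contradiction.
\item Take $B\subseteq A$ minimal with $f_B(t)=f_A(t)$. All its objects are essential for
$(B,t)$, and item 2 applies.
\end{enumerate}
\end{myproof}

\subsection{Schemes}

For $I\subseteq[\ell]$, the \emph{$I$-line} of a vector $c\in\Z_q^\ell$ is the set of
vectors that agree with $c$ outside $I$. The $I$-lines partition $\Z_q^\ell$ into sets
of size $q^{|I|}$.

\begin{defi}
A scheme with parameters $\ell\ge1$ and $q\ge3$ consists of a nonempty family
$\mathcal S$ of subsets of $[\ell]$, a nonempty family $\mathcal I$ of nonempty subsets
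of $[\ell]$ called tests, patterns $x(X,c)$, and pairwise distinct objects $o(I,c)$,
where $X\in\mathcal S$, $I\in\mathcal I$ and $c\in\Z_q^\ell$. We require:
\begin{itemize}
\item[(S1)] $x(X,c)$ depends only on $X$ and on the restriction of $c$ to $X$;
\item[(S2)] if $c'\ne c$ is on the $I$-line of $c$, then $x(X,c)$ occurs in $o(I,c')$;
\item[(S3)] if $I\subseteq X$, then $x(X,c)$ does not occur in $o(I,c)$.
\end{itemize}
The datasets of the scheme are
\[
O_c=\{o(I,c')\mid I\in\mathcal I,\ c'\text{ is on the $I$-line of }c,\ c'\ne c\}.
\]
\end{defi}

By (S2), all the patterns $x(X,c)$, $X\in\mathcal S$, occur in every object of $O_c$. A
good encoding would give them few distinct closures. We write
\[
\gamma_c(X)=f_{O_c}\bigl(\varphi(x(X,c))\bigr).
\]
By Lemma~\ref{basic}, this element is fixed by $f_{O_c}$ and occurs in every object of
$O_c$.

\begin{defi}
A test $I$ is blurred for $X$ at $c$ if $I\cap X=\emptyset$ and
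$\gamma_c(Y)=\gamma_c(X)$ for some $Y\in\mathcal S$ with $I\subseteq Y$. The number of
tests blurred for $X$ at $c$ is denoted by $\beta_c(X)$.
\end{defi}

All our lower bounds come from the following proposition. It says that an encoding
without large independent sets must keep most of the patterns $x(X,c)$ apart.

\begin{prop}\label{key}
Let $k\ge1$, and suppose that no dataset $O_c$ of a scheme includes an independent set of
$k$ objects. Then there is a vector $c$ such that
\[
\frac1{|\mathcal S|}\sum_{X\in\mathcal S}\beta_c(X)\ \le\ k\sum_{I\in\mathcal I}q^{-|I|}.
\]
\end{prop}
\begin{myproof}
Fix $X\in\mathcal S$, a test $I$ disjoint from $X$, and an $I$-line $\Lambda$. We show
that $I$ is blurred for $X$ at no more than $k$ vectors of $\Lambda$.

Let $A=\{o(I,c)\mid c\in\Lambda\}$. By (S1), the element $t=\varphi(x(X,c))$ is the same
for all $c\in\Lambda$. Since $\Lambda$ has at least two vectors, (S2) shows that $t$
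occurs in every object of $A$. Moreover,
\begin{equation}\label{inclusion}
A\setminus\{o(I,c)\}\subseteq O_c\qquad\text{for every }c\in\Lambda .
\end{equation}
The objects essential for $(A,t)$ form an independent set by Lemma~\ref{indep}.2. There
are at most $k$ of them. Otherwise, removing one of them would leave at least $k$
independent objects, and by \eqref{inclusion} these would lie in one dataset $O_c$.

Suppose now that $I$ is blurred for $X$ at $c\in\Lambda$, with witness $Y$, and let
$o=o(I,c)$. By \eqref{inclusion} and Lemma~\ref{basic}.1,
\[
\varphi(x(Y,c))\le\gamma_c(Y)=\gamma_c(X)=f_{O_c}(t)\le f_{A\setminus\{o\}}(t).
\]
By (S3), the leftmost element does not occur in $o$, so neither does the rightmost one.
But $f_A(t)$ occurs in $o$ by Lemma~\ref{basic}.3. Hence $o$ is essential for $(A,t)$,
which proves the claim.

It follows that, for a uniformly random $c\in\Z_q^\ell$, a given test $I$ is blurred for
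a given $X$ with probability at most $kq^{-|I|}$. We sum over $I$, average over $X$, and
choose a vector $c$ that does not exceed the expectation.
\end{myproof}

We shall also use the standard estimate
\begin{equation}\label{entropy}
\sum_{j\le\alpha\ell}\binom\ell j\le2^{h(\alpha)\ell}\qquad(0<\alpha\le1/2),
\end{equation}
where $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Note that $h(1/10)<1/2$.

\section{An exact bound in the number of objects}\label{objects}

\begin{theo}\label{thObjects}
Let $m\ge4$ and $n=50m\lceil\log m\rceil$. For every encoding of $\mathrm{Words}_n$, of
$\mathrm{Pairs}_n$ or of $\mathrm{Forests}_n$, there is a dataset $O$ of $m$ objects such
that
\[
N(O)\le m^2\qquad\text{and}\qquad
K_\theta(O)\ge\sum_{j=\theta}^m\binom mj\quad\text{for all }1\le\theta\le m .
\]
In particular $K(O)\ge2^m-1$. In the case of words, no word of $O$ has a repeated letter.
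\end{theo}

By Proposition~\ref{trivial}.1, none of these lower bounds on $K_\theta(O)$ can be raised.
Throughout this section we set
\[
\lambda=\lceil\log m\rceil,\qquad\ell=30m\lambda,\qquad q=20m ,
\]
so that $\ell+q\le n$ and $\ell q\le n^2/4$. We call a scheme with these parameters
\emph{full} if $\mathcal S$ consists of all subsets of $[\ell]$ and the tests are the
singletons. We then write $o(i,c)$ for $o(\{i\},c)$, and call $i$ the \emph{index} of this
object. We first bound $K_\theta$ for any full scheme, and then give full schemes for
which $N$ is small.

\subsection{Closed patterns of a full scheme}

\begin{prop}\label{full}
For every full scheme and every encoding, some $O_c$ has a subset $O$ of $m$ objects with
$K_\theta(O)\ge\sum_{j=\theta}^m\binom mj$ for all $1\le\theta\le m$.
\end{prop}
\begin{myproof}
If some $O_c$ includes an independent set of $m$ objects, we take this set and apply
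Lemma~\ref{indep}.1. Suppose there is none. Proposition~\ref{key} with $k=m$ gives a
vector $c$ for which the average of $\beta_c$ is at most $m\ell/q=\ell/20$. Call $X$
\emph{good} if $\beta_c(X)\le\ell/10$. By Markov's inequality at least $2^{\ell-1}$ sets
are good.

Consider all the sets $X$ with a given value of $\gamma_c(X)$, and let $Z$ be their union.
Each such $X$ is determined by $Z\setminus X$, and $\{i\}$ is blurred for $X$ whenever
$i\in Z\setminus X$. By \eqref{entropy}, at most $2^{\ell/2}$ good sets have this value.
Hence $\gamma_c$ takes at least $2^{\ell/2-1}$ values.

By Lemma~\ref{indep}.3, each value has the form $f_B(t)$ for an independent
$B\subseteq O_c$, and so $|B|<m$. Extend $B$ to a subset $O$ of $O_c$ with $m$ objects.
By Lemma~\ref{basic}.2, the value is fixed by $f_O$. Since $|O_c|=\ell(q-1)$, there are
at most $(\ell q)^m$ possible sets $O$. Finally,
\[
2\ell q=1200\,m^2\lambda\le2^{11}\cdot2^{2\lambda}\cdot2^{\lambda}\le2^{14\lambda},
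\]
so that $2^m(\ell q)^m\le2^{14m\lambda}\le2^{\ell/2-1}$. Therefore a single operator $f_O$
fixes at least $2^m$ values of $\gamma_c$. They all occur in every object of $O$, so
$K_\theta(O)\ge2^m$ for all $\theta\le m$.
\end{myproof}

\subsection{Words}

The letters are the pairs $(i,b)\in[\ell]\times\Z_q$. We call $i$ the \emph{position} and
$b$ the \emph{value} of the letter. Let $x(X,c)$ be the word made of the letters
$(i,c_i)$, $i\in X$, in increasing order of $i$. As in Example~\ref{rotations}, let
\[
\rho_i(a)=(i,a+1)(i,a+2)\cdots(i,a-1),
\]
and define
\[
o(i,c)=(1,c_1)\cdots(i-1,c_{i-1})\ \rho_i(c_i)\ (i+1,c_{i+1})\cdots(\ell,c_\ell).
\]
This word has length $\ell+q-2$, has no repeated letter, and determines $i$ and $c$. The
factor $\rho_i(c_i)$ contains every letter of position $i$ except $(i,c_i)$, which gives
(S2) and (S3). We thus have a full scheme for $\mathrm{Words}_n$.

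\begin{example}
To illustrate the construction take $\ell=2$ and $q=3$, with letters $a_0,a_1,a_2$ in
position 1 and $b_0,b_1,b_2$ in position 2. For $c=(0,0)$,
\[
O_c=\{a_2a_0b_0,\ a_0a_1b_0,\ a_0b_2b_0,\ a_0b_0b_1\}.
\]
The only maximal common subsequence is $a_0b_0$. The objects $o(1,c)=a_1a_2b_0$ and
$o(2,c)=a_0b_1b_2$ would distinguish its four subsequences, but they are not in the
dataset.
\end{example}

\begin{lemme}\label{lemWords}
In this scheme, every subset $O$ of $O_c$ with $m$ objects satisfies $N(O)\le m^2$.
\end{lemme}
\begin{myproof}
We list the maximal common subsequences of the nonempty subsets $B$ of $O$. A letter
$(i,b)$ with $b\ne c_i$ appears only in objects of index $i$. Hence, if $B$ contains
objects of two different indices, its only maximal common subsequence is $x([\ell],c)$.

Otherwise the objects of $B$ have the same index $i$ and differ only in their factors
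$\rho_i(a)$, where $a$ ranges over a set $R\subseteq\Z_q$. Removing $R$ cuts the cycle
$\Z_q$ into arcs, and each arc is a factor of every $\rho_i(a)$, $a\in R$. Each arc is also
a prefix of one of these words, so two letters from different arcs appear in both orders.
A maximal common subsequence is therefore obtained from $x([\ell],c)$ by replacing the
letter $(i,c_i)$ with one arc. It is determined by an ordered pair of objects of index
$i$, possibly equal.

If $O$ has $m_i$ objects of index $i$, the second case gives at most $\sum_im_i^2$
patterns. The first case adds one pattern, and arises only when $\sum_im_i^2\le m^2-2$.
\end{myproof}

\subsection{Pairs of itemsets and unlabelled forests}

The items are again the pairs $(i,b)$, and values are now compared as integers
$0,\dots,q-1$. Let $x(X,c)=\{(i,c_i)\mid i\in X\}$, and let $o(i,c)$ consist of the two
itemsets
\[
x([\ell]\setminus\{i\},c)\cup\{(i,b)\mid b<c_i\}\quad\text{and}\quad
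x([\ell]\setminus\{i\},c)\cup\{(i,b)\mid b>c_i\}.
\]
The pair determines $i$ and $c$. Every item of position $i$ except $(i,c_i)$ lies in one of
its two members, so this is a full scheme for $\mathrm{Pairs}_n$.

\begin{lemme}\label{lemPairs}
In this scheme, every subset $O$ of $O_c$ with $m$ objects satisfies $N(O)\le m(m+3)/2$.
\end{lemme}
\begin{myproof}
As before, a set of objects with two different indices has $x([\ell],c)$ as its only
maximal common itemset. Consider a set of objects of index $i$, and let $R$ be the set of
values they omit in position $i$. In a common itemset, the values in position $i$ lie on
one side of each member of $R$. A maximal common itemset thus has the form
\[
x([\ell]\setminus\{i\},c)\cup\{(i,b)\mid a<b<a'\},
\]
where $a<a'$ are consecutive in $R\cup\{-\infty,+\infty\}$. Over all subsets of the $m_i$
objects of index $i$ this gives at most $\binom{m_i+2}2-1=(m_i^2+3m_i)/2$ itemsets. We sum
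over $i$. The itemset $x([\ell],c)$ has to be added only when $\sum_im_i^2\le m^2-2$.
\end{myproof}

An itemset can be represented by a tree with one leg per item, the item being given by the
depth at which the leg branches. This transfers the scheme to unlabelled forests.

\begin{lemme}[See proof in Appendix~\ref{Proofs}]\label{lemForests}
$\mathrm{Forests}_n$ has a full scheme in which every subset $O$ of $O_c$ with $m$ objects
satisfies $N(O)\le m(m+3)/2+1$.
\end{lemme}

Since $m(m+3)/2+1\le m^2$ for $m\ge4$, Theorem~\ref{thObjects} follows from
Proposition~\ref{full} and Lemmas~\ref{lemWords}, \ref{lemPairs} and \ref{lemForests}.

\section{Bounds in the size of the objects}\label{size}

We now compare an arbitrary encoding with the antichain encoding, that is, with listing
every pattern that occurs in the data.

\subsection{Subsequences}

\begin{theo}\label{thWords}
There is a constant $C$ such that, for all sufficiently large $n$ and every encoding of
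$\mathrm{Words}_n$, some dataset $O$ satisfies
\[
|O|\le n^3,\qquad N(O)\le n^8,\qquad K(O)\ge2^{\,n-Cn\log\log n/\log n}.
\]
\end{theo}

The antichain encoding has at most $n^32^n$ closed patterns on any dataset of $n^3$ words,
so the exponent is asymptotically optimal.

The scheme of Section~\ref{objects} does not give this exponent. Its lines would need more
than $\ell$ objects, and the factor $\rho_i$ would then take up most of each word. We use
tests of size two instead, so that a line has $q^2$ objects at the cost of about $2q$
letters. Let
\[
w=\lceil\log n\rceil,\qquad q=\lceil n^{3/4}\rceil,
\]
and let $\ell$ be the largest multiple of $w$ with $\ell+2q+w\le n$. Cut $[\ell]$ into
\emph{windows} of $w$ consecutive positions. The tests are the pairs $\{i,j\}$ contained in
a window, and $\mathcal S$ consists of all subsets of $[\ell]$. The letters and the words
$x(X,c)$ and $\rho_i(a)$ are as before. For a test with $i<j$, write
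\[
x([\ell],c)=v\,(i,c_i)\,u\,(j,c_j)\,v'
\]
and define
\[
o(\{i,j\},c)=v\ \rho_i(c_i)\ u\ (j,c_j)\,(i,c_i)\ u\ \rho_j(c_j)\ v'.
\]
This word has length at most $\ell+2q+w$, and it determines the test and $c$. The letters
$(i,c_i)$ and $(j,c_j)$ appear once each and in the wrong order, which gives (S3). For (S2),
let $(a,b)\ne(c_i,c_j)$. We must find $(i,a)\,u\,(j,b)$ between $v$ and $v'$. If $a\ne c_i$,
we use $\rho_i(c_i)$ and the first copy of $u$, which is followed by all letters of
position $j$. If $a=c_i$, then $b\ne c_j$, and we use the second copy of $u$ and
$\rho_j(c_j)$. We thus have a scheme for $\mathrm{Words}_n$.

\begin{lemme}[See proof in Appendix~\ref{Proofs}]\label{lemWindows}
In this scheme, $N(O_c)\le4q^4\,4^w\,|O_c|$ for every $c$.
\end{lemme}

\begin{myproof}{\bf of Theorem~\ref{thWords}.}
There are at most $\ell w/2$ tests, so $|O_c|\le\ell wq^2/2=O(n^{5/2}\log n)$. By
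Lemma~\ref{lemWindows}, $N(O_c)=O(n^{15/2}\log n)$. The first two inequalities therefore
hold for every $O_c$ when $n$ is large. Note also that $\ell=n-O(n^{3/4})$.

If some $O_c$ includes an independent set of $\ell$ objects, then $K(O_c)\ge2^\ell-1$ and
we are done. Otherwise Proposition~\ref{key} with $k=\ell$ gives a vector $c$ for which the
average of $\beta_c$ is at most $\ell^2w/(2q^2)\le w\sqrt n/2$. Call $X$ good if
$\beta_c(X)\le w\sqrt n$. At least $2^{\ell-1}$ sets are good.

Let $X$ and $Y$ be good sets with $\gamma_c(X)=\gamma_c(Y)$. A window containing $g$ elements
of $Y\setminus X$ contains at least $\binom g2\ge g-1$ tests blurred for $X$. Summing over
the windows gives $|Y\setminus X|\le\ell/w+w\sqrt n$, and the same bound holds for
$|X\setminus Y|$. So $X$ and $Y$ differ in $O(\ell/\log n)$ positions. By \eqref{entropy},
each value of $\gamma_c$ is taken by at most $2^{O(n\log\log n/\log n)}$ good sets. All
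values of $\gamma_c$ are counted in $K(O_c)$, which gives the third inequality.
\end{myproof}

\subsection{Connected subgraphs}

For a graph $H$, let $\sigma(H)$ be the number of nonempty edge sets of $H$ that form a
connected subgraph. For labelled graphs there is a lower bound for each $H$ separately.

\begin{theo}\label{thShape}
Let $H$ be a connected graph with $\ell\ge1$ edges and let $q\ge3$. For every encoding of
$\mathrm{Graphs}_{\ell q}(\{H\})$ there is a dataset $O$ of $m=\ell(q-1)$ objects such that
\[
N(O)=m+1\qquad\text{and}\qquad K(O)\ge\Bigl(1-\frac{\ell^2}q\Bigr)\sigma(H).
\]
At most $(m+1)\sigma(H)$ patterns occur in the objects of $O$.
\end{theo}
\begin{myproof}
Number the edges of $H$ from $1$ to $\ell$, and let $H_c$ be $H$ with edge $i$ labelled
$(i,c_i)$. Let $\mathcal S$ be the family of nonempty connected edge sets, and let $x(X,c)$
be the subgraph of $H_c$ formed by $X$. The tests are the singletons. The object
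$o(\{i\},c)$ is the disjoint union of the $q-1$ graphs $H_{c'}$, where $c'\ne c$ is on the
$\{i\}$-line of $c$. Its labels determine $i$ and $c$. Condition (S2) holds because $H_c$ is
a component of $o(\{i\},c')$. Condition (S3) holds because the label $(i,c_i)$ is absent from
$o(\{i\},c)$.

The components found in $O_c$ are $H_c$ and the $m$ graphs $H_{c'}$ where $c'$ differs from
$c$ in one coordinate. All of them appear, since $q\ge3$. This proves the last assertion.
These $m+1$ graphs are support-closed, since no pattern with more than $\ell$ edges occurs.
Conversely, let $P$ be a pattern occurring in an object of $O_c$. If all its labels have the
form $(i,c_i)$, then $P$ is a subgraph of $H_c$, which occurs in every object. Otherwise $P$
has a label carried by only one graph $H_{c'}$, and it has the same support set as this
graph. Hence $N(O_c)=m+1$.

If some $O_c$ includes an independent set of $\ell$ objects, then
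$K(O_c)\ge2^\ell-1\ge\sigma(H)$. Otherwise Proposition~\ref{key} gives a vector $c$ for which
the average of $\beta_c$ is at most $\ell^2/q$. At least $(1-\ell^2/q)\sigma(H)$ sets $X$ then
have $\beta_c(X)=0$. Two distinct such sets have distinct values of $\gamma_c$, for otherwise
an edge in their symmetric difference would give a test blurred for one of them.
\end{myproof}

\begin{coro}\label{dichotomy}
For a class $\mathcal H$ of connected graphs with at least one edge, the following
statements are equivalent:
\begin{enumerate}
\item there are a polynomial $p$ and, for each $n$, an encoding of
$\mathrm{Graphs}_n(\mathcal H)$ such that $K(O)\le p(n+|O|+N(O))$ for all datasets $O$;
\item $\sigma(H)$ is bounded on $\mathcal H$ by a polynomial in the number of edges of $H$.
\end{enumerate}
When they hold, the antichain encodings satisfy statement 1.
\end{coro}
\begin{myproof}
Under statement 2 an object contains polynomially many patterns, so the antichain encodings
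satisfy statement 1. Conversely, assume statement 1, with $p$ nondecreasing, and let
$H\in\mathcal H$ have $\ell$ edges. Put $q=4\ell^2$ and $n=4\ell^3$. The encoding of
$\mathrm{Graphs}_n(\mathcal H)$ restricts to an encoding of $\mathrm{Graphs}_n(\{H\})$. The
dataset given by Theorem~\ref{thShape} has $|O|\le n$ and $N(O)\le n$. Hence
$\frac34\sigma(H)\le p(12\ell^3)$.
\end{myproof}

\section{Discussion}\label{discussion}

Our datasets are close to cases in which no additional closed pattern is needed.
\begin{itemize}
\item With one itemset per object we are in standard FCA, and the problem is its own
encoding, with $K(O)=N(O)$. With two itemsets per object, Theorem~\ref{thObjects} applies.
\item The sequence example of \cite{Sol21} concerns distinct events that always come in the
same order. In Theorem~\ref{thObjects} the events of a word are still distinct, and each word
departs from a fixed order only by the rotation of one block.
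\item The connected subgraphs of one fixed graph form a confluence. Theorem~\ref{thShape}
shows what happens when an object may contain several copies of that graph, differing in the
label of one edge.
\end{itemize}

The theorems bound the output of any algorithm that lists the closed patterns of an
encoding, in particular of the algorithms of \cite{Boley,HN,Sol21} whenever they apply to
it. They do not say that our datasets are hard to mine, since their support-closed patterns
are few and simple to describe. The extra patterns come from the requirement of a closure
operator. In fact the host lattice was used only to show that the greatest element $f_A(t)$
exists. The proofs remain valid for any finite ordered set $F$, with down-sets of $F$ as
descriptions, provided these greatest elements exist.

Both restrictions in our model are needed. If the encoding may depend on the dataset, the
support sets of that dataset, taken as an antichain, give $K(O)\le N(O)$. If a pattern may be
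represented by several elements whose support sets are then united, an antichain with one
element per object gives $K(O)=|O|$. In both cases the closure operator is the identity and
the mining is done elsewhere. Note also that Theorem~\ref{thObjects} covers frequency
thresholds, but not the general extensional abstractions of \cite{Sol21}, which change the
support sets on purpose.

\section{Conclusion}

Confluences can be exponentially more economical than lattices on particular families of
objects. For general sequence and graph mining, among encodings that are fixed in advance and
preserve support sets, this advantage disappears in the worst case. No confluence improves on
the lattice of sets of patterns as a function of the number of objects. For words over a
polynomial alphabet, none improves the leading exponent of listing all subsequences.

Two questions remain open. Our words use an alphabet that grows with their length, and we do
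not know whether a gap between polynomial and exponential persists over a fixed alphabet.
It would also be useful to extend Corollary~\ref{dichotomy} to a characterization of all
mining problems that have encodings with polynomial overhead. Example~\ref{rotations} shows
that such a characterization must include problems for which neither the set encoding nor the
antichain encoding is adequate.

\appendix
\renewcommand*{\thesection}{\Alph{section}}
\section{Proofs}\label{Proofs}

\begin{myproof}{\bf of Lemma~\ref{lemForests}.}
Number the items of the scheme for $\mathrm{Pairs}_n$ from $1$ to $r=\ell q$, and let
$s=\ell+q$. Every itemset of that scheme has at most $s$ items. A \emph{leg} is a path of
$r+1$ edges starting from a vertex called the centre. To \emph{mark} a leg with $j\in[r]$ is
to attach a new leaf to its vertex at distance $j$ from the centre.

For $J\subseteq[r]$ with $|J|\le s$, let $G(J)$ be the tree made of $s$ legs with a common
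centre, in which each $j\in J$ marks its own leg and the remaining legs are unmarked. The
centre has degree $s\ge4$, and all other vertices have degree at most $3$. Let $G_0$ be the
tree made of three legs, each marked with every $j\in[r]$. Its maximum degree is $3$.

We replace each pattern $J$ of the scheme by $G(J)$, and each object $\{J,J'\}$ by the disjoint
union of $G(J)$, $G(J')$ and $G_0$. This forest has at most $2+2s(r+2)+6r+4$ vertices, which is
at most $n^3$ because $s\le n$ and $r\le n^2/4$.

Let $P$ be a subtree of some $G(J)$. We distinguish two cases.
\begin{itemize}
\item If $P$ has maximum degree at most $3$, it lies within three legs and their attached
leaves. It is therefore a subgraph of $G_0$.
\item Otherwise $P$ has exactly one vertex $z$ of degree at least $4$, and it is not a subgraph
of $G_0$. Let $J(P)$ be the set of distances from $z$ to the vertices of degree $3$ of $P$. We
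claim that $P$ is a subgraph of $G(J')$ if and only if $J(P)\subseteq J'$.

An embedding sends $z$ to the centre and preserves distances, since both graphs are trees. This
proves necessity. Conversely, $P$ has at most $s$ branches at $z$. For each $j\in J(P)$, exactly
one of them has a vertex of degree $3$ at distance $j$, and it fits in the leg of $G(J')$ marked
with $j$. The other branches are paths of at most $r+1$ edges, and they fit in the remaining
legs.
\end{itemize}
Since $J(G(J))=J$, the tree $G(J)$ occurs in a forest exactly when $J$ occurs in the
corresponding pair, and distinct pairs give distinct forests. We thus have a full scheme.

Let $P$ be support-closed in a subset $O$ of $O_c$. If its maximum degree is at most $3$, it is a
subgraph of $G_0$, which occurs in every object, so $P=G_0$. Otherwise the claim shows that $P$
is a subgraph of $G(J(P))$ with the same support set, so $P=G(J(P))$. In that case $J(P)$ is
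support-closed in the corresponding dataset of pairs, because a larger itemset with the same
support set would give a larger tree with the same support set. Lemma~\ref{lemPairs} gives the
bound.
\end{myproof}

\begin{myproof}{\bf of Lemma~\ref{lemWindows}.}
Let $z$ be a maximal common subsequence of a nonempty set $B\subseteq O_c$. Choose $o\in B$, let
$\{i,j\}$ be its test, and let $W$ be the window containing $i$ and $j$. It suffices to show that,
for a given $o$, there are at most $4q^4\,4^w$ possibilities for $z$.

\emph{Outside $W$.} Every object is a concatenation of one factor per window, and factors of
different windows have no letter in common. So $z$ has a similar factorization, and the
subsequence relation can be checked window by window. In a window other than $W$, the factor of
$o$ equals that of $x([\ell],c)$, and by (S2) it is a subsequence of the corresponding factor of
every object of $O_c$. By maximality, $z$ contains this whole factor.

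\emph{Letters of position $i$ or $j$.} Let $r\in\{i,j\}$. Each letter of position $r$ appears once
in $o$. Let $(r,b_1),\dots,(r,b_g)$ be those that appear in $z$, in their order in $z$. We claim
that if $g\ge3$, then $b_{s+1}=b_s+1$ for all $s<g$.

If $g\ge3$, then $r$ belongs to the test of every object of $B$. Each of these objects therefore
contains the $q$ letters of position $r$ once each, with values in cyclic order. Apart from the
first and the last of them, these letters form a contiguous factor. Suppose that
$b_{s+1}\ne b_s+1$. Then, in every object of $B$, the letters $(r,b_s+1)$ and $(r,b_{s+1}-1)$ lie
strictly between $(r,b_s)$ and $(r,b_{s+1})$, and they do not appear in $z$.
\begin{itemize}
\item If $s\ge2$, then in every object of $B$ neither $(r,b_s)$ nor $(r,b_s+1)$ is the first or
the last letter of position $r$. They are thus adjacent, and we can insert $(r,b_s+1)$ in $z$ just
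after $(r,b_s)$.
\item If $s=1$, then the same holds for $(r,b_2-1)$ and $(r,b_2)$, because $g\ge3$. We can insert
$(r,b_2-1)$ in $z$ just before $(r,b_2)$.
\end{itemize}
Both cases contradict maximality, which proves the claim. The set $\{b_1,\dots,b_g\}$ therefore
has at most two elements or is an arc of $\Z_q$. This leaves at most $2q^2$ possibilities for each
of the positions $i$ and $j$.

\emph{The other letters in $W$.} The factor of $o$ in $W$ has at most $2w$ further occurrences of
letters, and an embedding of $z$ in $o$ uses some subset of them. This gives at most $4^w$
possibilities. Together with the two sets of values above, this subset determines $z$.
\end{myproof}

\end{document}
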